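# A Short Analysis of Multiple Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

MULTIACQ learns a constraint network by asking a user to classify partial assignments. Arcangioli, Bessiere and Lazaar showed that it finds all minimal scopes of each negative example, and that it converges or collapses after $O(|C_T|\cdot(|X|+|\Gamma|)+|B|)$ queries. They assume that the bias contains the target network, and that the subroutine `findC` identifies a target constraint on a minimal scope within $|\Gamma|$ queries. Their analysis uses separate arguments for soundness, completeness and the number of negative answers. In this paper, we replace these three arguments by one short induction and obtain both theorems under the same assumptions. Finally, we show that neither assumption can simply be dropped.

## 1 Introduction

Writing a constraint model takes skills that many users lack, and constraint acquisition aims to build the model from their answers to simple questions. In [Bessiere *et al.*, 2013], Bessiere *et al.* introduced QUACQ, which uses partial queries to extract one constraint from each negative example. MULTIACQ [Arcangioli *et al.*, 2016] extracts a constraint from every minimal scope of the example. MQUACQ [Tsouros and Stergiou, 2020] combines the two approaches, and the revised QUACQ of [Bessiere *et al.*, 2023] handles targets with several constraints on a scope. These later papers analyze different algorithms. For MULTIACQ itself, the only proof we know of is the original one.

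That proof starts with two monotonicity lemmas. For soundness, it reasons backwards from the recording of a set. For completeness, it follows the recursion from the set of all variables down to a given minimal scope. It then follows the recursion again to count the negative answers received on the way.

In this paper, we state what an arbitrary recursive call computes and what it costs, and we check both in a single induction (Lemma 1). No path through the recursion has to be followed. The two theorems of [Arcangioli *et al.*, 2016] are immediate consequences, under that paper's assumptions on the bias and on `findC`.

We keep from the original proof its division of the queries into three kinds, its count of positive answers, and its bound $|C_T|$ on the number of scopes. The idea of paying a linear number of queries for each minimal set is older, and appears in the learning of monotone DNF formulas [Angluin, 1988]. Enumerating minimal sets by recursive deletion is also known from diagnosis [Hou, 1994].

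## 2 Background

We use the notation of [Arcangioli *et al.*, 2016]. Let $X$ be a finite set of variables with finite domains. A *constraint* consists of a nonempty *scope* $S\subseteq X$ and a relation on $S$. For an assignment $e$ on $X$, we write $e_Y$ for its restriction to $Y\subseteq X$. A constraint with scope $S$ *rejects* $e_Y$ if $S\subseteq Y$ and $e_S$ lies outside its relation. A *network* $C$ is a set of constraints. It *accepts* the assignments that none of its members rejects, and $sol(C)$ is the set of complete assignments it accepts.

The user has a *target network* $C_T$ in mind, and answers the query $ASK(e_Y)$ with *yes* exactly when $C_T$ accepts $e_Y$. The learner holds a *bias* $B$ of candidate constraints, whose relations come from a language $\Gamma$ of bounded arity. The members of $B$ that reject $e_Y$ form the set $\kappa_B(e_Y)$. In all bounds, $|B|$ is the initial size of the bias.

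**Definition 1 (Minimal Scope).** *A set $U\subseteq X$ is a minimal scope of $e$ if $ASK(e_U)=no$ and $ASK(e_{U\setminus\{x\}})=yes$ for every $x\in U$.*

By definition, $ASK(e_Y)=no$ exactly when $Y$ contains the scope of a target constraint that rejects $e$. The minimal scopes are therefore the inclusion-minimal ones among these scopes, and none of them contains another. Writing $\mu(Y)$ for the set of minimal scopes of $e$ contained in $Y$, we have

$$ASK(e_Y)=no \iff \mu(Y)\neq\varnothing. \tag{1}$$

## 3 Multiple Constraint Acquisition

We recall the algorithm of [Arcangioli *et al.*, 2016], with its line numbers, and then analyze it.

### 3.1 Description of MULTIACQ

Each iteration chooses an example, collects its minimal scopes in *MSes*, and adds one constraint per scope to the learned network $C_L$.

**Algorithm 1: MULTIACQ**
```
 1  C_L ← ∅
 2  while true do
 3      if sol(C_L) = ∅ then return "collapse"
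 4      choose e in sol(C_L) \ sol(B)
 5      if there is no such e then return "convergence on C_L"
 6      else
 7          MSes ← ∅
 8          findAllScopes(e, X, MSes)
 9          foreach Y ∈ MSes do
10              c_Y ← findC(e, Y)
11              if c_Y = nil then return "collapse"
12              else C_L ← C_L ∪ {c_Y}
```

The original analysis rests on two assumptions, and so does ours.

- **(A1)** The target is representable by the bias: $C_T\subseteq B$.
- **(A2)** If $Y$ is a minimal scope of $e$, then `findC`$(e,Y)$ asks at most $|\Gamma|$ queries and removes no target constraint from $B$. It returns a target constraint $c$ with scope $Y$ that rejects $e$, or a constraint $c'$ with $sol(C_L\cup\{c'\})=sol(C_L\cup\{c\})$ for such a $c$. In both cases we say that $c$ is *learned*.

Assumption (A1) is made in Section 3.2 of the original paper. Assumption (A2) is the specification of `findC` used in its Section 3.1 and in its proof of Theorem 2, relaxed here to allow an equivalent constraint. We return to both in Section 4.

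### 3.2 Description of the function `findAllScopes`

All calls share $B$ and *MSes*, and line 8 may take the variables in any order. A set is *recorded* when it is added to *MSes*. Line 5 removes only constraints that reject a positive example, so it preserves (A1).

**Function 1:** `findAllScopes`$(e,Y,\mathit{MSes})$
```
 1  if Y ∈ MSes then return true
 2  if κ_B(e_Y) = ∅ then return false
 3  if no M ∈ MSes satisfies M ⊂ Y then
 4      if ASK(e_Y) = yes then
 5          B ← B \ κ_B(e_Y)
 6          return false
 7  flag ← false
 8  foreach x ∈ Y do
 9      flag ← findAllScopes(e, Y \ {x}, MSes) ∨ flag
10  if ¬flag then MSes ← MSes ∪ {Y}
11  return true
```

### 3.3 Analysis

**Lemma 1.** *Assume (A1). Suppose `findAllScopes` is called on $Y$ while MSes contains only minimal scopes of $e$, and let $t=|\mu(Y)\setminus \mathit{MSes}|$. The call returns true if and only if $\mu(Y)\ne\varnothing$, and it turns MSes into $\mathit{MSes}\cup\mu(Y)$. Together with its sub-calls, it receives at most $t\cdot|Y|$ negative answers.*

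*Proof.* We use induction on $|Y|$. A call that stops at line 1 has $\mu(Y)=\{Y\}\subseteq\mathit{MSes}$. A call that stops at line 2 or 6 has $\mu(Y)=\varnothing$, by (A1) and (1). Neither receives a negative answer, so the claim holds for both.

Any other call returns *true*, and has $\mu(Y)\neq\varnothing$ by the test at line 3 or 4. By induction, its loop adds to *MSes* the minimal scopes strictly contained in $Y$, and *flag* says whether there are any. Since $\mu(Y)\neq\varnothing$, there are none exactly when $Y$ is itself a minimal scope. Hence line 10 leaves *MSes* as claimed.

The sub-calls record at most $t$ sets in total, so by induction they receive at most $t\cdot(|Y|-1)$ negative answers. The call asks its own single query only if no member of $\mu(Y)$ has been recorded, in which case $t\geq1$. The total is thus at most $t\cdot|Y|$. □

**Theorem 1.** *Under (A1), line 8 of MULTIACQ fills MSes with exactly the minimal scopes of $e$, and receives at most $|X|$ negative answers per scope found.*

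*Proof.* Apply Lemma 1 with $Y=X$ and $\mathit{MSes}=\varnothing$. □

**Theorem 2.** *Under (A1) and (A2), MULTIACQ stops after at most*
$$|C_T|\cdot(|X|+|\Gamma|)+|B|$$
*queries. It collapses if $C_T$ has no solution, and otherwise converges on a network $C_L$ with $sol(C_L)=sol(C_T)$.*

*Proof.* By Theorem 1 and (A2), a target constraint is learned for every recorded scope. None is learned twice, because the scopes of one iteration are distinct and the examples of later iterations satisfy what has been learned. So at most $|C_T|$ scopes are recorded in the whole run. Each costs at most $|X|$ negative answers in `findAllScopes` and $|\Gamma|$ queries in `findC`. Every remaining query is answered *yes* in `findAllScopes`, and shrinks $B$ by lines 2 and 5 of that function. This gives the bound.

Each chosen example $e$ is itself submitted as a query, so the run stops. By (A2), it does not stop at line 11, and $sol(C_T)\subseteq sol(C_L)$ holds throughout. If it stops at line 3, then $sol(C_T)=\varnothing$. If it stops at line 5, then $\varnothing\neq sol(C_L)\subseteq sol(B)\subseteq sol(C_T)$. □

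This completes the proof of both theorems. The answers also certify convergence: any other target that satisfies the assumptions and gives the same answers admits the same run, so its solutions are again those of $C_L$.

## 4 Assumptions

Nothing in this section is needed for the proofs above. It explains why Theorem 2 carries the two assumptions.

### 4.1 The function `findC`

The original paper takes `findC` from [Bessiere *et al.*, 2013]. That function is designed for *normalized* targets, in which no constraint has its scope contained in the scope of another (see [Bessiere *et al.*, 2023]). We recall its core and the standard verification. As in the original paper, each scope carries at most $|\Gamma|$ constraints of $B$. Permuted versions of a relation count as members of $\Gamma$, which costs a constant factor at bounded arity.

The function starts from the set $\Delta$ of constraints in $B$ that have scope $Y$ and reject $e$. While two members of $\Delta$ disagree on some assignment on $Y$ accepted by $C_L$, it asks about that assignment and keeps the members that agree with the user. It then returns any member of $\Delta$, or *nil* if there is none.

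**Proposition 1.** *If $C_T\subseteq B$ is normalized, this function satisfies (A2).*

*Proof.* The minimal scope $Y$ is the scope of a target constraint $c$ that rejects $e$, and no other target constraint has its scope inside $Y$. The user therefore answers according to $c$, which starts in $\Delta$ and stays there. Every query shrinks $\Delta$, so there are fewer than $|\Gamma|$ queries. At the end, all members of $\Delta$ agree with $c$ on $sol(C_L)$. □

No implementation achieves (A2) for all languages and all targets in the bias. Take one variable whose values are the strings of $k$ bits, and let $\Gamma$ consist of the $2k$ relations "bit $i$ equals $b$". A target of $k$ constraints can single out any one value. Each query tests one value, so identifying the target takes $2^k-1$ queries in the worst case, whereas Theorem 2 would give $O(k^2)$.

### 4.2 Targets outside the bias

The original statement of Theorem 2 mentions collapse and does not repeat (A1). It might therefore be read as covering targets outside the bias. Under that reading it is false, however `findC` is implemented.

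**Proposition 2.** *For every $m\geq1$ there is an instance with $C_T\not\subseteq B$, $|C_T|=|\Gamma|=1$ and $|X|=|B|=2m+1$ on which some run of MULTIACQ asks at least $m^2$ queries before calling `findC`.*

*Proof.* Take variables $x_1,\dots,x_m,y_1,\dots,y_m,z$ with domain $\{0,1,2\}$, and let `findAllScopes` process them in this order. Let $B=\{v\neq0 : v\in X\}$ and $C_T=\{z\neq1\}$. Let the first example give 0 to every $x_i$ and 1 to the other variables. The answer on a set is then *no* exactly when the set contains $z$.

Call $x_i$ *live* while the constraint $x_i\ne0$ is in $B$. A call on a set with no live variable stops at line 1 or 2 and has no effect. Call *MSes* *clean* if each of its members contains some $x_i$ but no live one.

Put $Z=\{y_1,\dots,y_m,z\}$, and let $A\subseteq\{x_1,\dots,x_m\}$ contain $\ell$ live variables. We claim that a call on $A\cup Z$, started with *MSes* clean, asks at least $m\ell$ queries and leaves no variable of $A$ live. Such a call also leaves *MSes* clean, because any set it records lies in $A\cup Z$ and, having passed line 2, meets $A$. We prove the claim by induction on $|A|$, and may assume $\ell\ge1$.

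If $A=\{x\}$, no recorded set lies in $A\cup Z$, and sub-calls that delete $x$ have no effect. The recursion therefore deletes $y_1,\dots,y_m$ in turn, with a negative answer before each deletion. It reaches $\{x,z\}$ and then $\{x\}$, where the answer *yes* removes $x\neq0$ from $B$.

If $|A|\geq2$, the call reaches its loop, since $A\cup Z$ is unrecorded and contains both $z$ and a live variable. Its first sub-calls are on $(A\setminus\{x\})\cup Z$ for $x\in A$. These sets cover $A$, so the claim follows by induction.

The initial call has $A\cup Z=X$ and $\ell=m$. □

On these instances the expression in Theorem 2 equals $4m+3$.

## 5 Conclusion

We have derived the soundness, the completeness and the negative-answer count of `findAllScopes` from one induction. The induction works because it allows *MSes* to be partly filled and charges a call only for the scopes it adds, so that the costs of sibling calls can be summed. When the bias contains the target and `findC` meets its specification, the query bound for MULTIACQ follows directly. Two examples show that the theorem fails if either assumption is removed.
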